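# Recovering Hybrid Simulations from Discretizations: Sampling Thresholds for Compact Abstractions and Closed Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cousot gave sufficient conditions, including the alignment of all mode changes with the sampling grid, for a hybrid simulation to discretize into a Milner simulation. We obtain an equivalence, for unaligned and nonperiodic samples, in two settings. In both there is a threshold such that, for any one sampling schedule finer than the threshold, a discrete simulation exists exactly when a hybrid simulation does.

The first setting consists of memoryless systems with locally deterministic concrete flows, a compact abstract system, and a closed relation between states. There the threshold is not computable in general. In the second, an arbitrary timed automaton is compared with a closed one, under a relation given by non-strict clock constraints with no test $z\leqslant0$. We prove the threshold $(4n+6)^{-(N+1)}$ for $n$ clocks and $N$ joint regions, without assuming a minimal duration of modes. A sampling rate $2^{\Omega(N)}$ can be necessary, wherever the samples are placed. With constants in binary, the worst-case rate in this setting is doubly exponential in the size of the input.

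## 1 Introduction

A simulation [13] shows that an abstract system can answer each move of a concrete one. For hybrid systems the moves take place in continuous time, and the two systems need not change mode at the same instants. A computer sees either system through samples. One would therefore like simulation to commute with sampling.

Cousot [6] studied this question for hybrid transition systems with unrelated timelines. His final result, [6, Theorem 7], states that a hybrid simulation discretizes into a discrete one. It assumes that every mode change of both systems falls on the sampling grid, together with four compatibility conditions. The implication goes from continuous to discrete time. To verify a hybrid system on its samples, one needs the opposite direction.

That direction is harder because sampling helps the abstract system in two ways. It may violate the required relation between samples, and it sees the concrete behavior up to the next sample before it answers. These advantages are renewed at every step of an unbounded execution.

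Our objective is to determine when a single sampling schedule nevertheless decides hybrid simulation, and how fine it must be. We do not assume that mode changes are aligned with samples.

- For memoryless systems with a locally deterministic concrete side, a compact abstract side, and a closed relation, every sufficiently fine schedule decides simulation (theorem 1). This covers nonlinear hybrid automata.
- For an arbitrary timed automaton, a closed abstract timed automaton, and a closed clock relation (non-strict constraints with no test $z\leqslant0$), mesh $(4n+6)^{-(N+1)}$ is sufficient (theorem 2). Modes may be arbitrarily short, so compactness is not available.
- The exponential dependence on the number $N$ of regions is unavoidable, already for six clocks and modes that last at least one time unit (theorem 3).

The closest earlier results on discretization concern other questions. Digitization [9,15] reduces language inclusion to integer time, typically for a closed implementation and an open specification. The sampled semantics of [1,3,10] restrict an automaton to move on a grid and compare it with its dense semantics. Control with an unknown sampling rate is studied in [5]. Here both systems move freely and only their observation is sampled. Limits of time-discretized games are classical for differential games [4,7], and theorem 1 adapts that idea to systems with jumps. We know of no earlier counterpart of theorems 2 and 3.

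Section 2 describes hybrid systems by their segments. Section 3 defines simulations and relates them to those of [6]. Section 4 treats compact abstractions and section 5 treats timed automata. Section 6 concludes. The proofs are in the appendix.

## 2 Hybrid systems and their segments

**Segments.** A *segment* over a set $\mathsf S$ of states is a map $\sigma:[a,b]\to\mathsf S$ with $0\leqslant a\leqslant b<\infty$. A *system* $H=\langle\mathsf S,\mathsf S^0,\Sigma\rangle$ has initial states $\mathsf S^0\subseteq\mathsf S$ and a set $\Sigma$ of segments, such that:

- $\Sigma$ is closed under restriction to compact subintervals;
- each segment in $\Sigma$ can be prolonged to the right for a positive time;
- each initial state starts a segment at time $0$.

A segment is *initial* if it starts at time $0$ in an initial state.

The system is *memoryless* if segments $\sigma$ on $[a,b]$ and $\sigma'$ on $[b,b']$ with $\sigma(b)=\sigma'(b)$ always concatenate to a segment. It is *locally deterministic* if any two segments of positive length that start at the same time in the same state agree for a positive time. This excludes branching within a flow, but allows nondeterministic mode changes.

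**Hybrid transition systems.** In [6], a configuration $c$ is a flow $t\mapsto c(t)$ on an interval $\mathsf{dom}(c)=[\mathsf b(c),\mathsf e(c)[$ of length at least a fixed $\zeta>0$. A hybrid transition system $\langle\mathsf C,\mathsf C^0,\tau\rangle$ has initial configurations beginning at $0$, and $\mathsf e(c)=\mathsf b(c')$ whenever $\langle c,c'\rangle\in\tau$. We discard unreachable configurations. We also ignore the last instant of a finite trajectory, as does the relation between trajectories in [6, (34)].

A finite $\tau$-chain defines a function of time. The restrictions of these functions to compact intervals form a system $H$, whose initial states are the $c(0)$ with $c\in\mathsf C^0$.

Replacing each state $c(t)$ by $\langle c(t),c\rangle$ gives the *tagged* system $H^\sharp$. It is always memoryless and locally deterministic.

## 3 Hybrid and discrete simulations

Fix a concrete system $H$, an abstract system $\overline H$, and a timed relation $r:\mathbb R_{\geqslant0}\to\wp(\mathsf S\times\overline{\mathsf S})$. It is extended to tagged states by ignoring the tags.

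### 3.1 Hybrid simulations

The following is a version of the forward simulations of Lynch, Segala, and Vaandrager [11,12], with the relation required at every instant. A *hybrid simulation within $r$* is a family $R(t)\subseteq r(t)$, $t\geqslant0$, such that:

- **(I)** each $s\in\mathsf S^0$ has some $\overline s\in\overline{\mathsf S}{}^0$ with $\langle s,\overline s\rangle\in R(0)$;
- **(H)** for each concrete segment $\sigma$ on $[a,b]$ and each $\langle\sigma(a),\overline s\rangle\in R(a)$, some abstract segment $\overline\sigma$ on $[a,b]$ starts in $\overline s$ and satisfies $\langle\sigma(t),\overline\sigma(t)\rangle\in R(t)$ for all $t\in[a,b]$.

We write $H\preccurlyeq_r\overline H$ if one exists.

### 3.2 Asynchronous simulations between configurations

For hybrid transition systems, let $\gamma(r)$ be the set of pairs of overlapping configurations whose states are related by $r$ throughout the overlap [6, (30)]. An *asynchronous simulation* is a set $Q\subseteq\gamma(r)$ that relates each concrete initial configuration to an abstract initial one and satisfies, for all $\langle c,\overline c\rangle\in Q$:

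- **(a)** if $\mathsf e(c)<\mathsf e(\overline c)$, each successor $c'$ of $c$ has $\langle c',\overline c\rangle\in Q$;
- **(b)** if $\mathsf e(\overline c)<\mathsf e(c)$, some successor $\overline c'$ of $\overline c$ has $\langle c,\overline c'\rangle\in Q$;
- **(c)** if $\mathsf e(c)=\mathsf e(\overline c)$, then for each successor $c'$ of $c$ some successor $\overline c'$ of $\overline c$ has $\langle c',\overline c'\rangle\in Q$.

When $c$ has a successor, the simulation condition [6, (51)] implies these clauses for $Q=\gamma(r)$. Indeed, it relates the states from $\min(\mathsf e(c),\mathsf e(\overline c))$ to $\min(\mathsf e(c'),\mathsf e(\overline c'))$, and this interval contains the overlap of the new pair. When $c$ has no successor, clause (b) is a progress requirement, which we use in place of the blocking conditions of [6].

We say that $Q$ *covers* $r$ if, whenever $t\in\mathsf{dom}(c)$ and $\langle c(t),\overline s\rangle\in r(t)$, there is $\langle c,\overline c\rangle\in Q$ with $\overline c(t)=\overline s$.

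**Lemma 1.** *An asynchronous simulation exists if and only if $H^\sharp\preccurlyeq_r\overline H{}^\sharp$. If some asynchronous simulation covers $r$, then $r$ itself is a hybrid simulation between $H$ and $\overline H$.*

### 3.3 Discretization

A *schedule* is an unbounded set $D=\{0=d_0<d_1<\cdots\}$ of *samples*. Its *mesh* is $|D|=\sup_j(d_{j+1}-d_j)$. The discrete system $\alpha_D(H)$ has initial states $\mathsf S^0\times\{0\}$ and a transition
$$\langle\sigma(d_j),j\rangle\longrightarrow\langle\sigma(d_{j+1}),j+1\rangle\tag{1}$$
for each segment $\sigma$ on $[d_j,d_{j+1}]$. For $D=\delta\mathbb N$ and aligned configurations, this is the discretization [6, (66)], with the conventions of section 2.

A *sampled simulation within $r$* is a Milner simulation between $\alpha_D(H)$ and $\alpha_D(\overline H)$ that respects ranks and $r$. Explicitly, it is a family $M(d)\subseteq r(d)$, $d\in D$, satisfying (I) and:

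- **(M)** for each concrete segment $\sigma$ on $[d_j,d_{j+1}]$ and each $\langle\sigma(d_j),\overline s\rangle\in M(d_j)$, some abstract segment $\overline\sigma$ on that interval starts in $\overline s$ and satisfies $\langle\sigma(d_{j+1}),\overline\sigma(d_{j+1})\rangle\in M(d_{j+1})$.

We write $H\preccurlyeq_r^D\overline H$ if one exists.

**Lemma 2.** *The restriction of a hybrid simulation to any schedule is a sampled simulation.*

Thus asynchronous simulations discretize with no alignment hypothesis, provided that states keep their tags or that $Q$ covers $r$. In the second case the discretization of $r$ is itself a Milner simulation, which is the conclusion of [6, Theorem 7]. This is the easy direction. The rest of the paper concerns the converse.

**Sampling thresholds.** A number $\delta>0$ is a *sampling threshold* for $\langle H,\overline H,r\rangle$ if, for every schedule $D$ with $|D|\leqslant\delta$,
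$$H\preccurlyeq_r\overline H\iff H\preccurlyeq_r^D\overline H.\tag{2}$$

## 4 Sampling of compact abstractions

**Compact systems.** Let $\overline{\mathsf S}$ be a metric space. For $0<T<\infty$, let $\mathsf P_T$ be the set of maps $f:[0,T[\ \to\overline{\mathsf S}$ whose restrictions to all $[0,t]$, $t<T$, are initial segments of $\overline H$.

A sequence $f_k$ *converges piecewise* to $f$ if, for all but finitely many $t\in[0,T[$, $t_k\to t$ implies $f_k(t_k)\to f(t)$. The system $\overline H$ is *compact* if its segments are right-continuous and, for every $T$, each sequence in $\mathsf P_T$ has a subsequence converging piecewise to an element of $\mathsf P_T$.

**Closed relations.** The relation $r$ is *closed along $H$* if, for each concrete segment $\sigma$ on $[a,b]$, all $t_k\to a$ in $[a,b]$, and all $\overline s_k\to\overline s$,
$$\bigl(\forall k\,.\ \langle\sigma(t_k),\overline s_k\rangle\in r(t_k)\bigr)\Longrightarrow\langle\sigma(a),\overline s\rangle\in r(a).\tag{3}$$
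This holds if $\mathsf S$ is a metric space, concrete segments are right-continuous, and $r$ has a closed graph.

**Theorem 1.** *Let $H$ and $\overline H$ be memoryless, $H$ locally deterministic, $\overline H$ compact, and $r$ closed along $H$. Then $\langle H,\overline H,r\rangle$ has a sampling threshold.*

The hypotheses on $H$ hold for the tagged version of every hybrid transition system. Applied to tagged systems, theorem 1 and lemma 1 therefore recover an asynchronous simulation between configurations from one sufficiently fine Milner simulation.

*Example 1 (Hybrid automata).* Consider an automaton with finitely many modes, a globally Lipschitz ODE on $\mathbb R^k$ in each mode, and a clock that starts at $0$ and enforces a delay of at least $\zeta$ before each jump. The prolongable pieces of its right-continuous executions form a memoryless, locally deterministic system.

Suppose also that its initial set is compact, its invariants are closed, and its jump relations are closed and map bounded sets to bounded sets. Then the system is compact. Indeed, on $[0,T[$ the number of jumps is bounded, and so are the states, by induction on the jumps. Pass to a subsequence on which the sequence of modes is constant and the jump times and entry states converge. Continuous dependence on initial conditions gives piecewise convergence. By closedness the limit is an execution, once the jumps whose times tend to $T$ are omitted.

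So theorem 1 applies to two such automata when the abstract one has these additional properties and $r$ has a closed graph. For instance, $r$ may require continuous outputs to be at distance at most $\varepsilon$. Applying the theorem to each $\varepsilon$ below the optimal precision shows that the optimal precision of approximate simulation [8] between the discretizations tends to the hybrid one as $|D|\to0$. □

*Example 2 (The threshold is not computable).* Let a concrete automaton with affine resets execute one instruction of a two-counter machine per time unit. At each instruction it halves a variable, initially $1$. If the machine halts at time $T\geqslant1$, the automaton uses this variable to enter a mode *stop* at time $T+1+2^{-T}$.

The abstract automaton may enter *stop* at any positive integer time. The relation requires both or neither to be stopped. These systems fall under example 1.

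If the machine halts, there is no hybrid simulation. There is a sampled simulation whenever $D$ avoids $[T+1,T+1+2^{-T}[$, and some schedule of mesh $2^{1-T}$ does so. Hence every threshold is smaller than $2^{1-T}$. Computing a rational threshold would bound the halting time, and so decide the halting problem for two-counter machines, which is undecidable [14]. □

## 5 Sampling of timed automata

### 5.1 Timed automata

Timed automata are due to Alur and Dill [2]. We observe their states rather than edge labels, so the two automata need not fire edges together.

**Constraints.** An *atom* is $z\bowtie k$ or $z-z'\bowtie k$, where $z,z'$ are clocks, $k\in\mathbb Z$, and ${\bowtie}\in\{<,\leqslant,\geqslant,>\}$. A *constraint* is built from atoms, true, and false using $\wedge$ and $\vee$. It is *closed* if it uses only $\leqslant$ and $\geqslant$.

**Automata.** A timed automaton has finitely many locations, clocks, and edges. Each location has an invariant. Each edge has a guard and a set of clocks that it resets to $0$. The automaton is *closed* if its guards and invariants are closed.

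A state $s$ consists of a location and clock values $s(z)\geqslant0$. The state $s+\varepsilon$ is obtained by adding $\varepsilon$ to all clocks. There is a *start state*, whose clock values are integers.

**Semantics.** A *jump* $s\rightsquigarrow s'$ is a finite, possibly empty, sequence of edges fired with no passage of time. Only guards are checked within a jump. A state $s$ is *live* if $s+\varepsilon$ satisfies its invariant for all sufficiently small $\varepsilon\geqslant0$. The initial states are the live states reachable from the start state by a jump.

A segment on $[a,b]$ lets time pass and performs jumps at finitely many instants of $]a,b]$. Its value at such an instant is the state after the jump, and all its values must be live. This defines a memoryless system.

An automaton has *dwell time $1$* if some clock starts at $0$ and every edge both requires it to be at least $1$ and resets it. This is the standing assumption of [6] with $\zeta=1$. Our upper bound does not need it, and our lower bound satisfies it.

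**Relations and regions.** Let $A$ and $B$ have disjoint sets of clocks, $n\geqslant1$ in total. A *closed clock relation* is a time-independent relation given, for each pair of locations, by a closed constraint on these clocks with no atom $z\leqslant0$. Every relation between locations is an example, and so is equality of a concrete and an abstract clock.

Let $K$ bound the absolute values of the constants in all constraints of $A$, $B$, and $r$. Two pairs of states are in the same *region* if they have the same locations, satisfy the same atoms with constants in $[-K,K]$, and have the same order relations among $0$ and the fractional parts of all clocks. This is a variant of the regions of [1,2].

If $A$ and $B$ have $q$ and $\overline q$ locations, the number $N$ of regions satisfies
$$N\leqslant q\,\overline q\,\bigl(2n^2(K+2)\bigr)^n.\tag{4}$$

### 5.2 An explicit threshold

**Theorem 2.** *Let $A$ be a timed automaton, $B$ a closed timed automaton, and $r$ a closed clock relation. The following are equivalent.*

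1. *$A\preccurlyeq_rB$.*
2. *$A\preccurlyeq_r^DB$ for every schedule $D$.*
3. *$A\preccurlyeq_r^DB$ for some schedule $D$ with $|D|\leqslant(4n+6)^{-(N+1)}$.*

*These conditions can be decided in exponential time.*

Deciding dense timed simulation by regions goes back to [16]. The new assertion is the implication from 3 to 1. Its schedule may be nonperiodic and need not contain any positive integer.

The proof surrounds the reset times of the clocks, taken modulo $1$, by disjoint intervals. All abstract edges fired within one interval are collapsed into one jump. Closed constraints survive such a collapse, which is the principle behind digitization [9]. Here the intervals must be adapted as the two systems move. We show that each move reduces their separation by a factor of at most $4n+6$, however many edges the abstract automaton fires. The regions then limit the number of moves that need to be considered.

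### 5.3 A matching lower bound

**Theorem 3.** *There are closed timed automata $A_m$, $m\geqslant1$, and $B$, all with dwell time $1$ and without invariants, and relations $r_m$ between their locations, such that:*

1. *$A_m\preccurlyeq_{r_m}B$ fails;*
2. *$A_m\preccurlyeq_{r_m}^DB$ holds for every schedule with fewer than $2^m$ samples in $[6m-5,6m-4[$.*

*They can be chosen with $n=K=6$ and $N=O(m)$. Alternatively, they can be chosen with total size $O(\log m)$ as $m\to\infty$, with constants in binary.*

Every threshold for these instances is smaller than $2^{1-m}$. So, for a fixed bound of at least six on the number of clocks, the worst-case threshold in theorem 2 is $2^{-\Theta(N)}$. For inputs of size $L$, a rate $2^{2^{O(L^2)}}$ suffices by (4), and a rate $2^{2^{\Omega(L)}}$ can be necessary.

The construction is a bisection game, like the Ehrenfeucht–Fraïssé game that separates dense from finite linear orders. The concrete automaton repeatedly cuts an interval, and the abstract one keeps the part that contains fewer samples.

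### 5.4 Limits of the equivalence

In each of the following examples a sampled simulation exists for every schedule, but no hybrid simulation exists. Clocks start at $0$.

*Example 3 (A strict abstract guard).* Each automaton has two locations and one edge between them. The concrete guard is $u=2$ and the abstract guard is $1\leqslant x<2$. The relation requires both or neither to have fired. The abstract automaton cannot fire at time $2$, but it can fire between $2$ and the last sample before $2$. So neither the closedness of $B$ nor compactness can be omitted. □

*Example 4 (Other relations).* Let the concrete automaton idle. Let the abstract one have invariant $x\leqslant2$ in its first location, and an edge with guard $x\geqslant1$ that resets $x$ and enters a second location. Let $r$ require $x>0$ there. This non-closed relation fails only at the firing instant, which can be chosen outside $D$.

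If instead the abstract automaton has an unguarded loop resetting $x$, it can satisfy $x\leqslant0$ at every sample, but not on an interval. This explains the exclusion of that atom. □

*Example 5 (Branching flows).* A concrete variable $s$ is $0$ on $[0,1]$ and then follows either $t-1$ or $1-t$. The abstract automaton may move from *idle* to $+$ or to $-$, under the guard $x\geqslant1$. The relation requires $s=0$ in *idle*, $s\geqslant0$ in $+$, and $s\leqslant0$ in $-$.

A sampled simulation fires at the first sample after $1$. No abstract state at time $1$ can answer both continuations in continuous time. So local determinism cannot be omitted from theorem 1. □

## 6 Conclusion

Under the hypotheses of theorem 1 or theorem 2, sufficiently fine sampling loses no information about the existence of a simulation, even when the timelines of the two systems and of the samples are unrelated. The required rate is not computable for compact hybrid abstractions. For closed abstract timed automata and closed clock relations, it is exponential in the number of regions, up to a factor $O(\log n)$ in the exponent. We have not treated bisimulations, where either system may lead.

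## A Proofs for Section 3 (Hybrid and discrete simulations)

*Proof of lemma 1.* Given $Q$, let $R(t)$ relate $\langle c(t),c\rangle$ to $\langle\overline c(t),\overline c\rangle$ whenever $\langle c,\overline c\rangle\in Q$ and both are defined at $t$. Then $R(t)\subseteq r(t)$ and (I) holds.

To answer a concrete segment on $[a,b]$, keep the current pair until $u=\min(\mathsf e(c),\mathsf e(\overline c))$. If $u\leqslant b$, apply the relevant clause among (a)–(c), using the successor taken by the concrete segment when $\mathsf e(c)=u$. The new pair is in $Q$, and both its configurations are defined at $u$. Since configurations last at least $\zeta$, finitely many steps take us beyond $b$. This proves (H).

If $Q$ covers $r$, the same construction can start from any $\langle\sigma(a),\overline s\rangle\in r(a)$. Forgetting the tags proves the second assertion.

Conversely, let $R$ be a hybrid simulation between the tagged systems. Let $Q$ consist of the overlapping pairs whose tagged states are related by $R(a)$ at $a=\max(\mathsf b(c),\mathsf b(\overline c))$. An abstract segment starting in $\overline c$ stays there until $\mathsf e(\overline c)$. Hence (H) gives $Q\subseteq\gamma(r)$. The condition on initial configurations follows from (I).

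For (a)–(c), apply (H) to the concrete segment from $a$ to $u=\min(\mathsf e(c),\mathsf e(\overline c))$, ending in the given successor $c'$ if $\mathsf e(c)=u$. The answer ends in $\overline c$ if $u<\mathsf e(\overline c)$, and in a successor of $\overline c$ otherwise. The larger beginning time of the resulting pair is $u$, so this pair is in $Q$. □

*Proof of lemma 2.* Condition (I) is unchanged, and (H) on $[d_j,d_{j+1}]$ implies (M). □

## B Proofs for Section 4 (Sampling of compact abstractions)

*Proof of theorem 1.* Suppose that there is no threshold. By lemma 2, there is then no hybrid simulation, while there are sampled simulations $M_k$ for schedules $D_k$ with $|D_k|\to0$. We derive a contradiction by constructing a hybrid simulation.

— *Sampled answers.* For each $k$, fix a choice for every instance of (I) and (M) for $M_k$. Let $\sigma$ be a concrete initial segment on $[0,b]$, with $b>0$. Since $\overline H$ is memoryless, the chosen answers concatenate to an initial segment $F_k(\sigma)$, defined up to the last sample of $D_k$ in $[0,b]$. At each such sample $d$,
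$$\langle\sigma(d),F_k(\sigma)(d)\rangle\in r(d).\tag{5}$$
If $\sigma$ and $\sigma'$ agree on $[0,a]$, their answers agree on $[0,a-|D_k|]$.

— *Limit answers.* Equip $\mathsf P_T$ with the distance
$$\int_0^T\min\bigl(1,\mathrm{dist}(f(t),f'(t))\bigr)\,dt.$$
Right-continuity makes the integrand measurable and makes this a metric. By dominated convergence, piecewise convergence implies convergence in this metric. Thus $\mathsf P_T$ is a compact metric space.

Fix one nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. For $0<T<b$ and large $k$, the restriction of $F_k(\sigma)$ to $[0,T[$ lies in $\mathsf P_T$. So this sequence has a unique limit along $\mathcal U$. Restriction maps are continuous, so the limits for different $T$ agree. They define a map $G(\sigma)$ on $[0,b[$ whose restrictions to the intervals $[0,t]$ are initial segments. The last property of $F_k$ gives
$$\sigma=\sigma'\text{ on }[0,a]\ \Longrightarrow\ G(\sigma)=G(\sigma')\text{ on }[0,a[.\tag{6}$$

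— *The limit respects $r$.* Fix $T<b$. A limit along $\mathcal U$ is a cluster point, so some subsequence of $F_k(\sigma)$ converges to $G(\sigma)$ in $\mathsf P_T$. A further subsequence converges piecewise, necessarily to the same limit.

Let $t<T$ lie outside its finite exceptional set, and let $t_k$ be the first sample of $D_k$ that is at least $t$. Along the subsequence, $t_k\to t$ and $F_k(\sigma)(t_k)\to G(\sigma)(t)$. By (5) and (3),
$$\langle\sigma(t),G(\sigma)(t)\rangle\in r(t).\tag{7}$$
An exceptional $t$ is a limit from the right of nonexceptional times. Right-continuity of $G(\sigma)$ and (3) give (7) there too.

— *The simulation.* Define
$$R(t)=\{\langle\sigma(t),G(\sigma)(t)\rangle\mid\sigma\text{ is a concrete initial segment on some }[0,b],\ b>t\}.$$
By (7), $R(t)\subseteq r(t)$. Each initial state starts a segment of positive length, so (I) holds.

For (H), let $\pi$ be a concrete segment on $[a,b]$, and let $\sigma$ witness $\langle\pi(a),\overline s\rangle\in R(a)$. Prolong $\pi$ beyond $b$. Since $H$ is memoryless, the restriction of $\sigma$ to $[0,a]$ followed by this prolongation is an initial segment $\sigma'$.

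By local determinism, $\sigma$ and $\sigma'$ agree on $[0,a+\varepsilon]$ for some $\varepsilon>0$. Hence $G(\sigma')(a)=G(\sigma)(a)=\overline s$ by (6). The restriction of $G(\sigma')$ to $[a,b]$ is the required answer. □

## C Proofs for Section 5 (Sampling of timed automata)

*Proof of (4).* There are at most $2^nn!$ order types of $0$ and the fractional parts. Given this order type, the relevant atoms are determined by a sorting of the integer parts and their $n$ successive differences, starting from $0$ and each capped at $K+1$. These data have at most $n!(K+2)^n$ values. Finally, $n!\leqslant n^n$. □

In sections C.1–C.3, $A$, $B$, and $r$ satisfy the hypotheses of theorem 2.

### C.1 A fixpoint on regions

For a pair of states $p=\langle s,\overline s\rangle$, write $p(z)$ for the value of clock $z$, and set
$$V(p)=\mathbb Z\cup\bigcup_z\bigl(\mathbb Z-p(z)\bigr),\qquad\lambda(p)=\min\bigl(V(p)\cap\,]0,\infty[\bigr).$$
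So $\lambda(p)$ is the first positive delay after which some clock is an integer.

Let $p$ and $p'$ be in the same region. They enable the same edges, and firing one leads again to a common region. Moreover, $p+\varepsilon$ and $p'+\varepsilon'$ are in the same region in both of the following cases:

- $0<\varepsilon<\lambda(p)$ and $0<\varepsilon'<\lambda(p')$, since no clock reaches the next integer;
- $\varepsilon=\lambda(p)$ and $\varepsilon'=\lambda(p')$, since exactly the clocks with largest fractional part reach it.

Let $\hat r$ be the set of pairs in $r$ whose abstract state satisfies its invariant. It is defined by closed constraints. For a set $Z$ of pairs, define
$$\begin{aligned}
\mathsf{safe}(Z)&=\{p\mid p\in\hat r\text{ and }p+\varepsilon\in\hat r\cap Z\text{ for all }\varepsilon\in\,]0,\lambda(p)]\},\\
\Psi(Z)&=\{\langle s,\overline s\rangle\mid\text{for each }s\rightsquigarrow s_1\text{ with }s_1\text{ live,}\\
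&\hspace{5.5em}\text{some }\overline s\rightsquigarrow\overline s_1\text{ has }\langle s_1,\overline s_1\rangle\in\mathsf{safe}(Z)\}.
\end{aligned}$$

Let $Z_0$ be the set of all pairs, and let $Z_{k+1}=\Psi(Z_k)$. Both operators are increasing and preserve unions of regions. So the $Z_k$ decrease, and $Z_N=\Psi(Z_N)$. Since jumps compose,
$$\overline s\rightsquigarrow\overline s'\ \text{ and }\ \langle s,\overline s'\rangle\in Z_k\quad\Longrightarrow\quad\langle s,\overline s\rangle\in Z_k.\tag{8}$$

**Lemma 3.** *Suppose that, for every initial state $s$ of $A$, some jump from the start state of $B$ reaches a state $\overline s$ with $\langle s,\overline s\rangle\in\mathsf{safe}(Z_N)$. Then $A\preccurlyeq_rB$.*

*Proof.* Take the time-independent relation
$$R=\{p+\varepsilon\mid p\in\mathsf{safe}(Z_N),\ 0\leqslant\varepsilon<\lambda(p)\}.$$
It is contained in $r$, and its abstract components are live. So (I) holds.

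Let $\sigma$ be a concrete segment on $[a,b]$ with set $J$ of jump instants. Let $\langle\sigma(a),\overline s\rangle=p_0+\varepsilon$ as in the definition of $R$, and put $t_0=a-\varepsilon$.

Given $t_i$ and $p_i\in\mathsf{safe}(Z_N)$, let $t_{i+1}$ be the smaller of $t_i+\lambda(p_i)$ and the first element of $J$ after $t_i$, if there is one. In particular $t_1>a$. The abstract automaton waits until $t_{i+1}$, and before that time the pair stays in $R$. If $t_{i+1}>b$, the answer is complete.

Otherwise $p_i+(t_{i+1}-t_i)\in Z_N=\Psi(Z_N)$. The concrete jump at $t_{i+1}$, possibly empty, leads to the live state $\sigma(t_{i+1})$. So some abstract jump yields a pair $p_{i+1}\in\mathsf{safe}(Z_N)$.

It remains to see that this process stops. The set $W=(t_0+V(p_0))\cup(J+\mathbb Z)$ is locally finite and invariant under integer translations. If $t_i+V(p_i)\subseteq W$, then $t_{i+1}\in W$. For each clock, $t_{i+1}-p_{i+1}(z)$ is either $t_{i+1}$ or $t_i-p_i(z)$. Hence $t_{i+1}+V(p_{i+1})\subseteq W$. The $t_i$ thus increase strictly within $W$, and eventually exceed $b$. □

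### C.2 Frames

A *frame* consists of:

- a set $V\subseteq\mathbb R$ that contains $0$, satisfies $V+1=V$, and is finite modulo $1$;
- for each $v\in V$, a compact interval $I(v)$ and an *anchor* $g(v)\in I(v)$.

We require $I(v+1)=I(v)+1$, $g(v+1)=g(v)+1$, and $\max I(v)<\min I(v')$ whenever $v<v'$. The *gap* of the frame is the least distance between two of its intervals. Every modification of a frame below is applied to all integer translates.

Extend $g$ by linear interpolation. It becomes an increasing bijection of $\mathbb R$ that commutes with integer translations. So, for $k\in\mathbb Z$,
$$g(u)-g(u')\bowtie k\iff u-u'\bowtie k.\tag{9}$$

The *reset date* of a clock with value $\xi$ at time $t$ is $t-\xi$. For states, or pairs of states, $p^*$ and $p$, write
$$\langle t,p^*\rangle\triangleright\langle v,p\rangle$$
if they have the same locations, $t\in I(v)$, and $t-p^*(z)\in I(v-p(z))$ for each of their clocks $z$. This includes the requirement that all these indices lie in $V$.

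**Lemma 4.**

1. *If $\langle t,p^*\rangle\triangleright\langle v,p\rangle$, every closed constraint true of $p^*$ is true of $p$.*
2. *Let $\overline\sigma$ be a segment of $B$ on $[t,t']\subseteq I(v)$, with $\langle t,\overline\sigma(t)\rangle\triangleright\langle v,\overline s\rangle$. Then some jump $\overline s\rightsquigarrow\overline s'$ has $\langle t',\overline\sigma(t')\rangle\triangleright\langle v,\overline s'\rangle$.*

*Proof.* Let $t_1\in I(v_1)$, $t_2\in I(v_2)$, and $k\in\mathbb Z$. If $v_1>v_2+k$, then $t_1>t_2+k$. Therefore $t_1-t_2\leqslant k$ implies $v_1-v_2\leqslant k$. Each non-strict atom is such an inequality between two reset dates, or between a reset date and the current time. This proves 1.

For 2, replay the edges of $\overline\sigma$ from $\overline s$ with no delays. A delay inside $I(v)$ preserves $\triangleright$, because it changes no reset date. Each edge is enabled in the replay by 1. A clock that it resets gets a reset date in $I(v)$, so the edge also preserves $\triangleright$. □

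### C.3 The upper bound

Fix a sampled simulation $M$ for a schedule $D$, and put $\kappa=4n+6$. A *$\mu$-match* of a pair $p=\langle s,\overline s\rangle$ consists of a frame of gap at least $\mu$, a sample $d$, and a pair $p^*=\langle s^*,\overline s^*\rangle\in M(d)$ with $s^*$ live, such that
$$\langle d,p^*\rangle\triangleright\langle0,p\rangle,\qquad d\leqslant g(0),\qquad d-s^*(x)=g(-s(x))\ \text{ for each clock }x\text{ of }A.\tag{10}$$
The match is *strict* if $d<g(0)$.

**Lemma 5.** *Let $\mu\geqslant|D|$, and let $\langle s,\overline s\rangle$ have a $\kappa\mu$-match. Let $s\rightsquigarrow s_1$ be a jump to a live state, required to be empty if the match is not strict. Then there is a jump $\overline s\rightsquigarrow\overline s_1$ such that, for $p_1=\langle s_1,\overline s_1\rangle$ and every $\varepsilon\in\,]0,\lambda(p_1)]$:*

1. *$p_1+\varepsilon\in\hat r$;*
2. *there is a jump $\overline s_1+\varepsilon\rightsquigarrow\overline s_2$ such that $\langle s_1+\varepsilon,\overline s_2\rangle$ has a strict $\mu$-match.*

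*Proof.* Let $b=\max I(0)$. The interval $]b,b+\kappa\mu[$ meets no interval of the frame. Let $h=b+(2n+3)\mu$ be its midpoint, and let $d''$ be the last sample strictly before $h$. Then
$$b+(2n+2)\mu\leqslant d''<h.\tag{11}$$

— *Step 1: a concrete segment.* Define $\sigma$ on $[d,d'']$ as follows. Start from $s^*$, wait until $g(0)$, fire the edges of $s\rightsquigarrow s_1$, and wait until $d''$. If $d=g(0)$ there are no edges to fire. We check that $\sigma$ is a segment.

Just before the jump, clock $x$ has value $g(0)-g(-s(x))$ by (10). By (9), this state satisfies the same atoms as $s$. This form of the clock values is preserved when a clock is reset on both sides, so all the edges are enabled.

By (10), a concrete clock can be an integer only at an anchor. There is no anchor in $[d,g(0)[$, so no atom changes its truth value there. Since $s^*$ is live, so are all the states on this interval.

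Let $v_1$ be the least positive element of $V$. For $0\leqslant u<v_1$, waiting from the jump until $g(u)$ gives the clock values $g(u)-g(-s_1(x))$. By (9), this state satisfies the same atoms as $s_1+u$. Since $-s_1(x)\in V$, no clock of $s_1+u$ is an integer for $0<u<v_1$. As $s_1$ is live, the invariant therefore holds throughout $[g(0),g(v_1)[$. Finally $d''<g(v_1)$, so all states of $\sigma$ are live.

— *Step 2: an interval free of reset dates.* Repeated use of (M) gives an abstract segment $\overline\sigma$ on $[d,d'']$ starting in $\overline s^*$. Writing $P(t)=\langle\sigma(t),\overline\sigma(t)\rangle$, we have $P(t)\in M(t)$ at every sample $t\in[d,d'']$.

Consider the reset dates of the clocks of $P(d'')$. There are at most $n$ of them, so they cut $]b,d''[$ into at most $n+1$ open intervals. By (11), one of these has length at least $2\mu$. Let $d'$ be the first sample strictly after its left end. Since $|D|\leqslant\mu$,
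$$b<d',\qquad d'+\mu\leqslant d'',\qquad\text{no reset date of }P(d'')\text{ lies in }]d',d'+\mu[.\tag{12}$$

No clock of $P(d')$ has a positive integer value $k$. Indeed, its reset date lies in an interval of the frame or in $[d,d']$. But $d'-k$ lies in no interval of the frame, because $d'\in\,]b,b+\kappa\mu[$. Also $d'-k<d$, because $d'<\min I(1)\leqslant d+1$.

Now $P(d')\in r$, and $r$ has only non-strict atoms, none of the form $z\leqslant0$. So every atom of $r$ that is true at $d'$ stays true during a small delay. We can thus choose $0<\eta<\mu$ such that no jump occurs in $]d',d'+\eta]$ and
$$P(d'+\eta)\in\hat r.\tag{13}$$
The abstract invariant holds here because the values of $\overline\sigma$ are live.

— *Step 3: the first abstract jump.* Extend $I(0)$ to the right up to $d'$. By lemma 4.2 on $[d,d']$, there is a jump $\overline s\rightsquigarrow\overline s_1$ with
$$\langle d',P(d')\rangle\triangleright\langle0,p_1\rangle.\tag{14}$$
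For the concrete clocks, (14) holds because their reset dates are the anchors $g(-s_1(x))$. This jump does not depend on $\varepsilon$.

By (14), $V(p_1)\subseteq V$. Delete from the frame all indices outside $V(p_1)$, and call the result $\mathcal F$. Relation (14) still holds. The index following $0$ is now $\lambda=\lambda(p_1)$, and $\min I(\lambda)\geqslant b+\kappa\mu$.

— *Step 4: the delay and the second abstract jump.* Fix $\varepsilon\in\,]0,\lambda]$ and modify $\mathcal F$ as follows.

- If $\varepsilon<\lambda$, add the index $\varepsilon$, with interval $[d'+\eta,h]$ and anchor $h$.
- If $\varepsilon=\lambda$, extend $I(\lambda)$ to the left down to $d'+\eta$, and keep its anchor.

In both cases we obtain a frame with $[d'+\eta,d'']\subseteq I(\varepsilon)$ and $d''<g(\varepsilon)$. The reset dates at $d'+\eta$ are those at $d'$. So (14) gives
$$\langle d'+\eta,P(d'+\eta)\rangle\triangleright\langle\varepsilon,p_1+\varepsilon\rangle.$$
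With (13) and lemma 4.1, this proves assertion 1. By lemma 4.2 on $[d'+\eta,d'']$, there is a jump $\overline s_1+\varepsilon\rightsquigarrow\overline s_2$ with
$$\langle d'',P(d'')\rangle\triangleright\bigl\langle\varepsilon,\langle s_1+\varepsilon,\overline s_2\rangle\bigr\rangle.\tag{15}$$

— *Step 5: restoring the gap.* Move the left end of $I(\varepsilon)$ to $d'+\mu$. This removes the set $[d'+\eta,d'+\mu[\,+\,\mathbb Z$ from the frame.

By (12), the time $d''$ and the reset dates of $P(d'')$ later than $d'$ lie in $[d'+\mu,d'']$, which is kept. Every other reset date of $P(d'')$ is one of $P(d')$. It lies in an interval of $\mathcal F$, and these intervals are disjoint from the removed set. So (15) still holds.

The distance from $I(0)$ to $I(\varepsilon)$ is now $\mu$. If $\varepsilon<\lambda$, the distance from $I(\varepsilon)$ to $I(\lambda)$ is at least $\kappa\mu/2$. Up to integer translation, all other distances between consecutive intervals are at least $\kappa\mu$. So the gap is at least $\mu$.

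Finally, subtract $\varepsilon$ from all indices, leaving the intervals and anchors in place. We have $P(d'')\in M(d'')$, the state $\sigma(d'')$ is live, and $d''$ lies strictly before the anchor of the new index $0$. The reset date of each concrete clock $x$ is the anchor of the new index $-s_1(x)-\varepsilon$. Together with (15), this is a strict $\mu$-match of $\langle s_1+\varepsilon,\overline s_2\rangle$. □

*Proof of theorem 2.* Condition 1 implies condition 2 by lemma 2, and condition 2 implies condition 3. Assume condition 3, and put $\delta=|D|$.

We show by induction on $k$ that
$$\text{every pair with a strict }\kappa^k\delta\text{-match belongs to }Z_k.\tag{16}$$
This is trivial for $k=0$. Assume it for $k$, and consider any pair $p_1$ produced by lemma 5 with $\mu=\kappa^k\delta$.

By assertion 1, $p_1+\varepsilon\in\hat r$ for $0<\varepsilon\leqslant\lambda(p_1)$. Since $\hat r$ is closed, $p_1\in\hat r$ too. By assertion 2, the induction hypothesis, and (8), $p_1+\varepsilon\in Z_k$ for the same $\varepsilon$. Therefore
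$$p_1\in\mathsf{safe}(Z_k).\tag{17}$$
For a pair with a strict $\kappa^{k+1}\delta$-match, lemma 5 applies to every concrete jump to a live state. By (17), the pair belongs to $\Psi(Z_k)=Z_{k+1}$. This proves (16).

Now let $s$ be an initial state of $A$. Choose an initial $\overline s$ with $p=\langle s,\overline s\rangle\in M(0)$. All clocks of $p$ are integers. The frame with $V=\mathbb Z$ and $I(v)=\{v\}$ has gap $1\geqslant\kappa^{N+1}\delta$. With $d=0$ and $p^*=p$, it is a $\kappa^{N+1}\delta$-match of $p$.

Apply lemma 5 with the empty concrete jump and $\mu=\kappa^N\delta$. By (17), it gives a jump $\overline s\rightsquigarrow\overline s_1$ with $\langle s,\overline s_1\rangle\in\mathsf{safe}(Z_N)$. So the hypothesis of lemma 3 holds, and condition 1 follows.

We have also shown that the hypothesis of lemma 3 is equivalent to the three conditions. It can be checked by $N$ iterations of $\Psi$ on the regions, which takes exponential time by (4). □

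### C.4 The lower bound

*Proof of theorem 3.* Each automaton has a clock enforcing dwell time $1$, which we omit from the description. In particular, a nonempty jump consists of a single edge.

— *The concrete automaton.* $A_m$ has one further clock $u$, initially $0$. Its locations are $\mathit{wait}_0,\dots,\mathit{wait}_m$ and $\mathit{rest}_1,\dots,\mathit{rest}_m$, and it starts in $\mathit{wait}_0$. For $0\leqslant i<m$, it has:

- a *signal* edge $\mathit{wait}_i\to\mathit{rest}_{i+1}$ with guard $1\leqslant u\leqslant2$;
- an edge $\mathit{rest}_{i+1}\to\mathit{wait}_{i+1}$ with guard $u=6$, which resets $u$.

So signal $i$ occurs at a time $6i+1+a_i$ with $a_i\in[0,1]$, and $\mathit{wait}_m$ can be reached only at time $6m$. If the automaton misses an edge, it never moves again. The *parity* of a location is that of its subscript.

— *The abstract automaton.* $B$ has further clocks $x,y,z$, initially $3,0,0$. A location consists of a parity bit and one of $\mathit{ready},L_1,L_2,U_1,U_2,\mathit{free}$. It starts in $\mathit{ready}$ with parity $0$. Its edges are as follows.

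| Edge | Guard | Reset | Parity |
|---|---|---|---|
| $\mathit{ready}\to\mathit{free}$ | $x\leqslant4\vee y\geqslant2$ | none | flipped |
| $\mathit{free}\to\mathit{free}$ | true | none | flipped |
| $\mathit{ready}\to L_1$ and $\mathit{ready}\to U_1$ | true | $z$ | flipped |
| $L_1\to L_2$ | $z=2$ | $x$ | kept |
| $L_2\to\mathit{ready}$ | $y=6$ | $y$ | kept |
| $U_1\to U_2$ | $x=6$ | $x$ | kept |
| $U_2\to\mathit{ready}$ | $z=4$ | $y$ | kept |

The relation $r_m$ requires equal parities, and requires $B$ to be in $\mathit{free}$ when $A_m$ is in $\mathit{wait}_m$.

Say that $B$ *stores* $[\ell,h[$ at time $6i$, where $0\leqslant\ell<h\leqslant1$, if it is in $\mathit{ready}$ and the reset dates of $x$ and $y$ are $6i-3+\ell$ and $6i-1+h$. It stores $[0,1[$ at time $0$. After waiting until $6i+1+a$, where $a\in[0,1]$, it has
$$x=4+a-\ell,\qquad y=2+a-h.\tag{18}$$
So it can then enter $\mathit{free}$ exactly when $a\leqslant\ell$ or $a\geqslant h$.

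If $\ell<a<h$, there are two ways to flip the parity at that time.

- Through $L_1$, the next two edges can fire only at $6i+3+a$ and $6i+5+h$. If they do, $B$ stores $[a,h[$ at time $6i+6$.
- Through $U_1$, they can fire only at $6i+3+\ell$ and $6i+5+a$. If they do, $B$ stores $[\ell,a[$ at time $6i+6$.

All these times respect the dwell time. If $B$ misses one of these edges, it never moves again.

— *There is no hybrid simulation.* In a hybrid simulation, $B$ must flip its parity exactly at the signals. Apply (H) successively on the intervals $[6i,6i+6]$. When $B$ stores $[\ell,h[$, let $A_m$ signal with $a_i=(\ell+h)/2$ and enter $\mathit{wait}_{i+1}$ at time $6i+6$.

By (18), $B$ cannot enter $\mathit{free}$. At time $6i+6$ it either stores a nonempty interval or can never move again. In the latter case, let $A_m$ complete its remaining rounds arbitrarily. In both cases $B$ is not in $\mathit{free}$ at time $6m$, which contradicts $r_m$.

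— *There is a sampled simulation.* Let
$$E=\{\theta\in[0,1[\ \mid6m-5+\theta\in D\},$$
and suppose that $E$ has fewer than $2^m$ elements. We define an answer to each execution of $A_m$.

If a signal has $a_i\notin\,]\ell,h[$, then $B$ enters $\mathit{free}$ at that instant and flips its parity at each later signal. Otherwise, if $i<m-1$, it flips its parity at that instant and goes on to store whichever of $[\ell,a_i[$ and $[a_i,h[$ has fewer points of $E$, taking the first in case of a tie.

If $B$ is not yet in $\mathit{free}$ in the last round, it has made $m-1$ such choices. So the stored interval contains at most one point of $E$. Suppose that the last signal has $a=a_{m-1}\in\,]\ell,h[$.

- If $[\ell,a[$ avoids $E$, then $B$ enters $\mathit{free}$ at time $6m-5+\ell$.
- Otherwise $[a,h[$ avoids $E$, and $B$ enters $\mathit{free}$ at time $6m-5+h$.

Both moves are enabled by (18). The relation $r_m$ fails only on the half-open interval between this move and the signal, and this interval contains no sample.

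It follows also that the move and the signal lie in the same interval $]d_j,d_{j+1}]$. All other moves of $B$ depend only on signals that have already occurred. Hence the answer up to any sample depends only on the execution of $A_m$ up to that sample.

Let $M(d)$ be the set of pairs reached at the sample $d$ by an execution and its answer. Then $M(d)\subseteq r_m$ and (I) holds. For (M), cut an execution witnessing the pair at $d_j$, append the given concrete segment, and then idle. The answer to this execution is unchanged up to $d_j$, and its restriction to $[d_j,d_{j+1}]$ is the required segment.

— *Sizes.* The automata have six clocks in total and constants at most $6$, and $B$ is fixed. So $N=O(m)$ by (4).

For the alternative encoding, keep only the parity of the subscripts in $A_m$, together with a separate location $\mathit{wait}_m$. Add a clock that starts at $0$ and is never reset. Require it to equal $6m$ on the edge into $\mathit{wait}_m$, and to be at most $6m-6$ on the other edges into waiting locations. The executions, parities, and preceding arguments are unchanged, and the size is $O(\log m)$. □
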